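# Sharp Testing and Support Recovery of Correlation Structures for Matrix-Valued Observations under an Arbitrary Model for the Temporal Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests on the cross-sectional correlations of matrix-valued data usually begin by whitening the time dimension, and their theory requires an accurate estimate of the temporal covariance. We determine what can be achieved whether or not such an estimate exists. Consider $n$ Gaussian $p\times q$ matrices with Kronecker covariance, whose temporal factor lies in an arbitrary class $\mathcal B$ of well-conditioned matrices. Let $\rho$ be the minimax risk, under invariant quadratic loss, of estimating the inverse of a member of $\mathcal B$ from $np$ independent vectors. We prove that the smallest detectable correlation is $2\sqrt{\log p/N}$ with $N=nq(1-\rho)$, up to an arbitrarily small perturbation of the estimation problem. No upper bound on $q$ is imposed. The same $N$ governs two-sample testing and the recovery of very sparse supports. Thus, for every temporal model, no test improves on whitening. For star-shaped classes, the boundary for a known temporal covariance is attainable if and only if the metric entropy of $\mathcal B$ is $o(npq)$. The main step shows that under every prior the Bayes score is asymptotically a bilinear form whose matrix can be estimated.

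## 1 Introduction

Industry returns recorded over time in several countries form a sample of matrices. The correlations among industries matter for portfolio choice, while the dependence over time is a nuisance. Chen et al. (2023) describe such data by independent $p\times q$ matrices $X_1,\dots,X_n$ with $\mathrm{Cov}(\mathrm{vec}\,X_k)=B\otimes A$. They give a **one-sample test** that $A$ is diagonal, a **two-sample test** that two groups share the correlation matrix of $A$, and the associated **support recovery** procedures.

Their procedures whiten the columns with an estimate of $B$. They behave as if $B$ were known, provided that
$$q^3\log q\,\log^3\max(p,q,n)=o(np).\tag{1}$$
The authors note that their data, with $q=198$ and $np\le660$, violate (1). Their simulations show a large loss of power when $q$ is comparable to $np$, much of which a banded model for $B$ restores. They leave the theory for structured $B$ open.

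This raises three questions. For a given model for $B$, how much power must be lost? When $B$ cannot be estimated consistently, can a nonlinear statistic beat whitening? Which models cost nothing?

We answer the first two questions for all well-conditioned models at once. The data are worth
$$N=nq\,\{1-\rho(np,\mathcal B)\}\tag{2}$$
independent $p$-vectors. Here $\rho(m,\mathcal B)$, defined in (4), is the minimax risk in an ordinary precision matrix estimation problem that involves neither $A$ nor a test. Theorems 1–3 give the precise meaning of (2). Theorem 4 answers the third question for star-shaped models, replacing (1) by a necessary and sufficient condition.

The lower bound is the main difficulty, since an arbitrary class offers no explicit prior to compute with. We show that, for every prior, rotation invariance forces the score for a row correlation to be nearly bilinear in the two rows. The matrix of this bilinear form depends on the unknown $B$, but it can be recovered from data. An unusually powerful test would therefore yield an estimator that beats the minimax risk.

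### 1.1 Literature Review

Maximum-type covariance tests for vectors were developed by Cai et al. (2013), and Xia and Li (2017) treated precision matrices of matrix data. Efron (2009) showed that dependence along one dimension reduces the effective sample size for the other. Hoff (2016) proved limitations of tests that are invariant to the nuisance covariance. Franks et al. (2026) and He and Cheng (2026) obtained estimation rates for unstructured Kronecker factors.

The closest testing result is that of Chen and Liu (2018), for one matrix. Their unwhitened test succeeds above $2\sqrt{\log p/q}$ times the factor $(q\,\mathrm{tr}B^2)^{1/2}/\mathrm{tr}B$. Their lower bound takes $B$ as known and lacks that factor. Table 1 compares the results.

| | Treatment of $B$ by the test | Lower bound |
|---|---|---|
| Chen and Liu (2018) | weakly sparse, not whitened | sharp for known $B$ |
| Chen et al. (2023) | consistently estimated | rate for known $B$ |
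| This article | any well-conditioned class | sharp for unknown $B$ |

*Table 1: Results on sparse row correlations with a nuisance column covariance.*

For inference on means, Reed et al. (1974) computed the loss caused by a sample covariance, and Young and Shah (2024) chose weights by minimizing a sandwich variance. Zhou and Zhang (2026) obtained oracle power from any uniformly consistent covariance learner. Balakrishnan et al. (2023) derived rate lower bounds for functionals when the nuisance accuracy is given in advance. To our knowledge, no earlier work identifies the cost of a general nuisance covariance class with its estimation risk.

Several tools are borrowed. Cross-fitting is as in Chernozhukov et al. (2018), and the truncated second moment method as in Ingster and Suslina (2003). Lemma 2 uses a Lipschitz property of Gaussian smoothing (Bakry and Ledoux, 1996). Lemma 4 uses the linearity test of Blum et al. (1993), in a Gaussian form like that of Khot and Moshkovitz (2013), and a pigeonhole argument akin to that of Montanari (2008). Lemma 8 rests on a theorem of Klartag and Regev (2011). The entropy bounds on estimation risk are classical (Yang and Barron, 1999).

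### 1.2 The Kronecker Product Model and the Whitening Risk

Let $X_k=A^{1/2}W_kB^{1/2}$, where the $W_k$ have independent standard normal entries and $A$ is any positive definite matrix. Since the factors are identified only up to scale, we set $\mathrm{tr}B=q$. The temporal model is a subset $\mathcal B$ of
$$\mathcal K(\kappa)=\{B:\ \mathrm{tr}B=q,\ \kappa^{-1}I\preceq B\preceq\kappa I\}.$$
We measure the quality of a matrix $M$ as a substitute for $B^{-1}$ by
$$\ell(B,M)=q^{-1}\|B^{1/2}MB^{1/2}-I\|_F^2.\tag{3}$$
The **whitening risk** is
$$\rho(m,\mathcal B)=\inf_{\mathsf M}\sup_{B\in\mathcal B}\mathbb E\,\ell(B,\mathsf M),\tag{4}$$
where $\mathsf M$ ranges over possibly randomized rules based on $\lfloor m\rfloor$ independent $N(0,B)$ vectors. The constant rule $I/\kappa$ has loss at most $1-1/\kappa$.

For real $t$, write $B_t=I+e^{-t}(B-I)$ and $\mathcal B_t=\{B_t:B\in\mathcal B\}$. Positive $t$ corresponds to adding white noise: if $y\sim N(0,B)$ and $g\sim N(0,I)$ are independent, then
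$$e^{-t/2}y+(1-e^{-t})^{1/2}g\sim N(0,B_t).\tag{5}$$
We call $\mathcal B$ **star-shaped** if $\mathcal B_t\subset\mathcal B$ for all $t\ge0$. Examples are the banded, sparse and Toeplitz classes, and every convex class containing $I$.

### 1.3 Roadmap

Sections 2 and 3 describe the procedures. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The Supplementary Material contains the support recovery theorem and all proofs.

## 2 One-Sample Testing of Non-correlation

Let $r_{ij}$ be the correlations of $A$, and let $z_{ij}=\mathrm{artanh}\,r_{ij}$. We test
$$H_0:\ A\text{ is diagonal}\quad\text{versus}\quad H_1:\ A\text{ is not diagonal}.$$

### 2.1 Global Testing Procedure

For a fixed symmetric $M$, the matrix $\sum_kX_kMX_k^\top$ has mean proportional to $A$. Its entries have the relative variance of a sample covariance matrix with sample size
$$n\,\frac{(\mathrm{tr}BM)^2}{\mathrm{tr}(BMBM)}\ \ge\ nq\{1-\ell(B,M)\}.$$
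This suggests choosing $M$ by a minimax rule for (4). Such a rule expects independent rows, however, and may fail on rows that are only approximately independent. The construction below removes this difficulty.

Fix a small $\epsilon>0$. Form $K=\lceil4/\epsilon\rceil$ folds of $b=\lfloor n/K\rfloor$ observations, and put $D=bq$ and $\nu=bp$. Let $\mathsf M$ be the bounded, nearly minimax rule that Lemma 1 provides for the class $\mathcal B_\epsilon$ and sample size $(1-\epsilon)np$. Let $J=c_*\nu\min(\nu,q)$, with $c_*$ from Lemma 2.

**Step 1.** Place the observations of fold $f$ side by side in a $p\times D$ matrix $\mathbb X_f$. With independent Haar orthogonal matrices $O_f$, compute
$$\widetilde{\mathbb X}_f=O_f(D^{-1}\mathbb X_f\mathbb X_f^\top)^{-1/2}\mathbb X_f,$$
and cut it into $\nu$ rows of length $q$. For each $f$, let $\tilde Z_1$ and $\tilde Z_2$ consist of the rows of two other folds. Let $\tilde Z_0$ consist of $\lfloor(1-\epsilon)np\rfloor$ rows from the remaining $K-3$ folds.

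**Step 2.** Make $\lceil e^J\rceil$ independent noisy copies of $\tilde Z_0$ by (5), with $t=\epsilon$. Apply $\mathsf M$ to each copy, and add $I/\kappa$ to the resulting list.

**Step 3.** Let $M_f$ be the member of the list that minimizes
$$\hat\ell(M)=1-\frac{2}{\nu q}\mathrm{tr}(\tilde Z_1M\tilde Z_1^\top)+\frac1{\nu^2q}\|\tilde Z_1M\tilde Z_2^\top\|_F^2,$$
and let $\hat\ell_f$ be the minimum.

**Step 4.** Set
$$\hat A=\sum_f\sum_{k\in f}X_kM_fX_k^\top,\qquad \hat N=nq\Big(1-\frac1K\sum_f\hat\ell_f-2\epsilon\Big).$$

Let $\hat z_{ij}$ be the transformed correlations of $\hat A$, set to zero if $\hat A$ is not positive definite. The test is
$$\phi=1\Big\{\max_{i<j}T_{ij}\ge4\log p\Big\},\qquad T_{ij}=\hat N\hat z_{ij}^2.\tag{6}$$

**Remark 1.** The long list serves only to accommodate an arbitrary minimax rule. The proof of size control applies to any list of at most that length that is computed from $\tilde Z_0$, contains $I/\kappa$, and consists of symmetric matrices obeying the same norm bound. A few banded estimates would do. In particular, the size does not rely on $\mathcal B$ being correctly specified.

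### 2.2 Support Recovery Procedure

We estimate $\mathcal S=\{(i,j):i<j,\ r_{ij}\neq0\}$ by $\hat{\mathcal S}=\{(i,j):i<j,\ T_{ij}\ge4\log p\}$.

## 3 Two-Sample Testing of Correlation Matrix Equality

Two independent groups have sample sizes $n_g$, row covariances $A^{(g)}$ and temporal models $\mathcal B^{(g)}$, for $g=1,2$. The null hypothesis $H_0^*$ is that their row correlation matrices agree. Apply Steps 1–4 to each group, and put
$$T^*_{ij}=\frac{(\hat z^{(1)}_{ij}-\hat z^{(2)}_{ij})^2}{1/\hat N^{(1)}+1/\hat N^{(2)}}.$$
The test $\phi^*$ and the support estimate $\hat{\mathcal S}^*$ are defined as before, with $T^*_{ij}$ in place of $T_{ij}$.

## 4 Theoretical Properties

We write $\|\cdot\|$ for the spectral norm. The dimensions and the class may vary along the asymptotic sequence, while $\kappa$ and $\epsilon$ are fixed.

### 4.1 Theoretical Properties for Testing of Non-correlation

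We impose two conditions.

- **(C1)** $\mathcal B$ is a nonempty subset of $\mathcal K(\kappa)$, where $\kappa>1$.
- **(C2)** $n,p\to\infty$ and $p=o(nq)$.

**Remark 2.** Nothing is assumed about the eigenvalues or sparsity of $A$. The sample size $n$ may diverge arbitrarily slowly, and $q$ arbitrarily fast. The requirement $p=o(nq)$ is automatic when $q$ is at least of order $p$.

Define the alternatives
$$\mathcal U(c,N)=\Big\{A:\ \max_{i<j}|z_{ij}|\ge c\sqrt{\log p/N}\Big\}.$$
The minimax error, with the infimum taken over all tests, is
$$\mathcal E(c,N)=\inf_{\psi}\Big\{\sup_{A\text{ diagonal},\,B\in\mathcal B}\mathsf P(\psi=1)+\sup_{A\in\mathcal U(c,N),\,B\in\mathcal B}\mathsf P(\psi=0)\Big\}.$$
Our two bounds use (2) with the estimation problem made slightly harder or slightly easier:
$$\begin{aligned}N_-&=nq\{1-\rho((1-\epsilon)np,\mathcal B_\epsilon)-C_0\epsilon\},\\ N_+&=nq\{1-\rho((1+\epsilon)np,\mathcal B_{-\epsilon})+C_0\epsilon\}.\end{aligned}\tag{7}$$
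The results hold for every $\epsilon\in(0,\epsilon_0]$, where $C_0$ and $\epsilon_0$ depend only on $\kappa$.

**Theorem 1.** *Suppose that (C1) and (C2) hold.*

*(i) Fix $\beta\in(0,2]$. Uniformly over $A$, over $B\in\mathcal K(\kappa)$, and over sets $\mathcal P$ of at most $p^\beta$ pairs,*
$$\mathsf P\Big\{\max_{(i,j)\in\mathcal P}\hat N(\hat z_{ij}-z_{ij})^2\ge2\beta\log p\Big\}\to0.$$

*(ii) Uniformly over $A$ and $B\in\mathcal B$, we have $\mathsf P(\hat N\ge N_-)\to1$.*

*Consequently $\mathcal E(c,N_-)\to0$ for every $c>2$, and the test (6) achieves this.*

The next theorem shows that no test does better.

**Theorem 2.** *Suppose that (C1) and (C2) hold. Then $\mathcal E(c,N_+)\to1$ for every $0<c<2$.*

In two broad cases, the class in (7) need not be perturbed.

**Theorem 3.** *Suppose that (C1) and (C2) hold, and that either (a) $\mathcal B$ is star-shaped or (b) $q=O(np)$. Then Theorems 1 and 2 hold with $\mathcal B$ in place of $\mathcal B_{\pm\epsilon}$ in (7). In case (b), the procedure is run with a smaller tuning constant. If in addition*
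$$\lim_{\epsilon\downarrow0}\ \limsup\ \{\rho((1-\epsilon)np,\mathcal B)-\rho((1+\epsilon)np,\mathcal B)\}=0,\tag{8}$$
*then, with $N$ given by (2),*
$$\mathcal E(c,N)\to0\ \text{ for }c>2,\qquad \mathcal E(c,N)\to1\ \text{ for }0<c<2.$$

**Remark 3.** Condition (8) says that the whitening risk does not jump exactly at the available sample size. By Helly's theorem, every subsequence has a further subsequence along which the monotone functions $x\mapsto\rho(xnp,\mathcal B)$ converge. Along it, (8) holds for the sample size $\lfloor xn\rfloor$ for all but countably many $x>0$.

When $B$ is known, $\rho=0$ and $N=nq$. We say that the **oracle boundary is attainable** if $\mathcal E(c,nq)\to0$ for every $c>2$. Let $\mathcal H(\delta)$ be the logarithm of the smallest size of a $\delta$-net of $\mathcal B$ in the norm $q^{-1/2}\|\cdot\|_F$.

**Theorem 4.** *Suppose that (C1) and (C2) hold. The oracle boundary is attainable if*
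$$\mathcal H(\delta)=o(npq)\quad\text{for every fixed }\delta>0.\tag{9}$$
*If $\mathcal B$ is star-shaped, then (9) is also necessary.*

### 4.2 Theoretical Properties for Testing of Correlation Matrix Equality

Let $\mathcal E^*(c,N)$ be the minimax error for $H_0^*$ against $\max_{i<j}|z^{(1)}_{ij}-z^{(2)}_{ij}|\ge c\sqrt{\log p/N}$. Define $N^*_\pm$ by $1/N^*_\pm=1/N^{(1)}_\pm+1/N^{(2)}_\pm$.

**Theorem 5.** *Suppose that each group satisfies (C1) and (C2). Then $\mathcal E^*(c,N^*_-)\to0$ for $c>2$, and $\phi^*$ achieves this. For $0<c<2$, we have $\mathcal E^*(c,N^*_+)\to1$. If each group satisfies (a) or (b) of Theorem 3 together with (8), then both limits hold with $N^{(g)}_\pm$ replaced by the value (2) for group $g$.*

## 5 Examples

All classes in this section are intersected with $\mathcal K(\kappa)$, and (C2) is assumed.

**Stationary series.** Toeplitz matrices lie in a space of dimension $q$, so $\mathcal H(\delta)=O(q)$. The oracle boundary is attainable for every $q$, with no prescribed decay of the autocorrelations.

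**Autoregressions.** For order $h$ and time-varying coefficients, $B^{-1}$ has bandwidth $h$. Inversion is bi-Lipschitz on $\mathcal K(\kappa)$, so $\mathcal H(\delta)=O(qh)$, and $h=o(np)$ suffices. For AR(1), Chen et al. (2023) suggest the condition $q\log q\log^3\max(p,q,n)=o(np)$. By Theorem 4, the oracle boundary requires no upper bound on $q$.

**Moving averages and unstructured matrices.** Here the cost can be positive. The case $h=q-1$ below is the whole of $\mathcal K(\kappa)$.

**Proposition 1.** *Let $\mathcal B$ consist of the matrices of bandwidth at most $h$, where $1\le h<q$. The oracle boundary is attainable if and only if $h=o(np)$. If $h/(np)\to\infty$, then (8) holds and $N\sim nq/(\kappa+\kappa^{-1}-1)$.*

## 6 Conclusions

The fraction of the sample lost to an unknown temporal covariance equals the minimax risk of whitening, in the sense of (7). Exact results on estimation under the loss (3) therefore translate into exact detection boundaries.

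The theory has limits. It is Gaussian, whereas Chen et al. (2023) allow sub-Gaussian data, and it assumes bounded temporal eigenvalues and (C2). The test has size tending to zero, rather than an exactly calibrated limit. For a general class it is not computationally efficient. Which classes admit an efficient optimal test remains open.

# Supplementary Material

## A.1 Theorem on Support Recovery

**Theorem 6.** *Suppose that (C1) and (C2) hold, and fix $\beta\in(0,2]$. Then $\mathsf P(\hat{\mathcal S}=\mathcal S)\to1$, uniformly over $B\in\mathcal B$ and over $A$ with*
$$|\mathcal S|\le p^\beta,\qquad \min_{(i,j)\in\mathcal S}|z_{ij}|\ge(2+\sqrt{2\beta})\sqrt{\log p/N_-}.$$
*At signal level $c\sqrt{\log p/N_+}$ with $0<c<2$, no estimator consistently recovers all supports of size at most one. The same statements hold for two samples, with $z^{(1)}_{ij}-z^{(2)}_{ij}$ and $N^*_\pm$.*

## A.2 Proofs of Theorems

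Write $m=np$ and $\Omega=B^{-1}$, and let $H^0$ denote the traceless part of a matrix $H$. Constants $C,c'>0$ depend only on $\kappa$ unless they carry a subscript. The abbreviation w.h.p. means with probability tending to one, uniformly in the parameters. We take $\epsilon_0$ small enough that $\mathcal B_t\subset\mathcal K(2\kappa)$ for $t\ge-2\epsilon_0$, and that $N_\pm\asymp nq$.

For $B,B'\in\mathcal K(2\kappa)$ and symmetric $M$, expanding (3) gives
$$\|M\|_F^2\le Cq\{1+\ell(B,M)\},\qquad|\ell(B',M)-\ell(B,M)|\le C\|B'-B\|\{1+\ell(B,M)\}.\tag{10}$$
We use standard Gaussian and spherical concentration bounds (Vershynin, 2018). These include the Hanson–Wright inequality: for $g\sim N(0,I)$,
$$\mathsf P(|g^\top Qg-\mathrm{tr}Q|>x)\le2\exp\{-c'\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\}.\tag{11}$$
We also use that a bilinear form in two independent centered Gaussian vectors has fourth moment at most nine times its squared variance.

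**Proof of Theorem 1**

*Removing $A$.* Put $\mathbb Y_f=A^{-1/2}\mathbb X_f$. The matrices $(\mathbb X_f\mathbb X_f^\top)^{-1/2}\mathbb X_f$ and $(\mathbb Y_f\mathbb Y_f^\top)^{-1/2}\mathbb Y_f$ have orthonormal rows with the same span, so they differ by an orthogonal factor. Absorb this factor into $O_f$, which remains Haar and independent of the data.

With $\mathbb U_f=O_f\mathbb Y_f$, we then have $\widetilde{\mathbb X}_f=(D^{-1}\mathbb U_f\mathbb U_f^\top)^{-1/2}\mathbb U_f$. The $p\times q$ blocks $U_k$ of the $\mathbb U_f$ have independent $N(0,B)$ rows and are independent of the $O_f$. Let $\mathcal G$ be the $\sigma$-field generated by the $U_k$ and the randomization in Step 2. Then
$$A^{-1/2}\hat AA^{-1/2}=\sum_fO_f^\top H_fO_f,\qquad H_f=\sum_{k\in f}U_kM_fU_k^\top.\tag{12}$$
Here $H_f$ and $\hat N$ are $\mathcal G$-measurable, the $O_f$ are independent of $\mathcal G$, and $M_f$ is independent of $\mathbb U_f$.

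*The selected matrices.* For a fixed symmetric $M$ of norm at most $\Lambda$, (11) and a $1/4$-net of the sphere give, w.h.p.,
$$\Big\|\sum_{k\in f}U_kMU_k^\top-b\,\mathrm{tr}(BM)I\Big\|\le C_\Lambda\sqrt{pD}.\tag{13}$$
Taking $M=I$ shows that $\|D^{-1}\mathbb U_f\mathbb U_f^\top-I\|=o(1)$ and
$$\|\widetilde{\mathbb X}_f-\mathbb U_f\|_F^2=\|\sqrt D\,I-(\mathbb U_f\mathbb U_f^\top)^{1/2}\|_F^2=O(p^2).$$
By (C2), $p^2=o(J)$, so Lemma 2 applies. Put $\ell_f=\ell(B,M_f)$. Then, w.h.p.,
$$|\hat\ell_f-\ell_f|\le\epsilon,\qquad \hat\ell_f\le1-1/\kappa+\epsilon.$$
If $B\in\mathcal B$, then Lemma 1, (10) and Lemma 2(ii) also give $\ell_f\le\rho((1-\epsilon)m,\mathcal B_\epsilon)+C\epsilon$. This proves (ii).

*A tail bound.* Let $\alpha_f=\mathrm{tr}(BM_f)/q$ and $\gamma_f=\mathrm{tr}(BM_fBM_f)/q$, and let bars denote averages over $f$. Since $2\alpha_f-\gamma_f=1-\ell_f$ and $\gamma_f\ge\alpha_f^2$, both quantities are bounded away from zero w.h.p. Moreover,
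$$c'nq\le\hat N\le(1-\epsilon)nq(1-\bar\ell)\le(1-\epsilon)nq\,\bar\alpha^2/\bar\gamma.\tag{14}$$
Given $M_f$, the average of the squared off-diagonal entries of $H_f$ is a U-statistic in the $p$ rows of $\mathbb U_f$. It has mean $D\gamma_f$ and variance $O(D^2\gamma_f^2/p)$. The diagonal contributes $O_P(pD)$ to $\|H_f^0\|_F^2$. Hence
$$\|H^0_f\|_F^2=(1+o_P(1))p^2D\gamma_f.$$
By (13), $\|H_f^0\|=O(\sqrt{pD})$ w.h.p., and (12) equals $\tau(I+\Delta)$ with
$$\tau=(1+o_P(1))nq\bar\alpha,\qquad\Delta=\tau^{-1}\sum_fO_f^\top H^0_fO_f,\qquad\|\Delta\|=o_P(1).$$
Let $u,v$ be orthonormal. Apply Lemma 3 with $h=1$ to each fold, and use (14). On a $\mathcal G$-event of probability tending to one,
$$\log\mathbb E(e^{\lambda u^\top\Delta v}\mid\mathcal G)\le\frac{(1-\epsilon/2)\lambda^2}{2\hat N}\qquad\text{for }|\lambda|\le4\sqrt{nq\log p}.\tag{15}$$

*The correlations.* Let $a_i$ be the normalized $i$th column of $A^{1/2}$. The vectors $w_\pm=(a_i\pm a_j)/\sqrt{2(1\pm r_{ij})}$ are orthonormal. Put $x_\pm=1+w_\pm^\top\Delta w_\pm$ and $y=w_+^\top\Delta w_-$. Since $\sinh(\mathrm{artanh}\,r)=r/\sqrt{1-r^2}$, a $2\times2$ computation gives
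$$\sinh\hat z_{ij}=\Big(1-\frac{y^2}{x_+x_-}\Big)^{-1/2}\sinh\Big(z_{ij}+\frac12\log\frac{x_+}{x_-}\Big).$$
By concentration on the sphere, $x_\pm-1$ and $y$ are $O(\sqrt{\log p/(nq)})$ for all pairs simultaneously, w.h.p. Multiplying the argument of $\mathrm{arsinh}$ by $e^s$ changes its value by at most $|s|$. Thus, uniformly in $A$,
$$\hat z_{ij}-z_{ij}=u^\top\Delta v+O\{\log p/(nq)\},\qquad u,v=(w_+\pm w_-)/\sqrt2.\tag{16}$$
The remainder is $o(\hat N^{-1/2})$. By (15), for $0\le x\le2\sqrt{\log p}$, the conditional probability that $\hat N^{1/2}|u^\top\Delta v|\ge x$ is at most $2e^{-x^2/(2-\epsilon)}$. A union bound proves (i).

Taking $\beta=2$ shows that the size of (6) tends to zero. For the power, apply (ii), and apply (i) to the largest entry with $\sqrt{2\beta}\le c-2$. ∎

**Proof of Theorem 2**

Draw $B$ from a finitely supported prior on $\mathcal B$. Stack the $X_k$ vertically and append $d-m\ge0$ further independent $N(0,B)$ rows, obtaining a $d\times q$ matrix $Y$. The extra rows can only help a test.

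Let $P_0$ be the law of $Y$ when $A=I$. For orthonormal $u,v\in\mathbb R^p$, let $P_{u,v}$ be its law when
$$A=\exp\{\theta(uv^\top+vu^\top)\},$$
and put $L(u,v)=dP_{u,v}/dP_0$. Rotating all the $X_k$ by one orthogonal matrix $O$ preserves $P_0$ and maps $P_{u,v}$ to $P_{Ou,Ov}$.

With expectations taken under $A=I$, define
$$S=Y^\top Y,\qquad\Psi=Y\,\mathbb E(\Omega\mid Y)\,Y^\top,\qquad\mathcal I=q^{-1}\mathbb E(\Psi_{12}^2\mid S).$$
The posterior depends on $Y$ only through $S$. Given $S$, the matrix $\Psi$ is therefore a Haar conjugate of a fixed matrix. The traceless symmetric matrices have dimension $(d-1)(d+2)/2$, so
$$q\,\mathcal I=\|\Psi^0\|_F^2/\{(d-1)(d+2)\}.\tag{17}$$

Choose the prior and $d$ by Lemma 5, and let $\theta=c\sqrt{\log p/N_+}$. Since $c<2$, Lemma 7 gives a constant $a>0$ with $P_{u,v}\{L(u,v)>p^{2-a}\}\to0$. By Lemma 8, the average of the $P_{e_i,e_j}$ over $i<j$ is at total variation distance $o(1)$ from $P_0$. Each of these alternatives has $z_{ij}=\theta$, and so lies in $\mathcal U(c,N_+)$. ∎

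**Proof of Theorem 3**

(a) Since $\mathcal B_\epsilon\subset\mathcal B$, we have $\rho(\cdot,\mathcal B_\epsilon)\le\rho(\cdot,\mathcal B)$, which gives the upper bound. For the lower bound, apply Theorem 2 to the subclass $\mathcal B_\epsilon$, noting that $(\mathcal B_\epsilon)_{-\epsilon}=\mathcal B$.

(b) We claim that for all sufficiently small fixed $t>0$, all $|s|,|s'|\le t$ and all $m_0\le2m$, eventually
$$\rho(m_0+\epsilon m/2,\mathcal B_{s'})\le\rho(m_0,\mathcal B_s)+C\epsilon.\tag{18}$$
Take the rule of Lemma 1 for $\mathcal B_s$, and let $\nu=\lfloor\epsilon m/4\rfloor$. Write the observed array as $\tilde Z=WB_{s'}^{1/2}$, and put $Z=WB_{s-t}^{1/2}$. Then $\|\tilde Z-Z\|_F^2\le Ct^2mq$ w.h.p., and $\|\tilde Z_2\|\le2\|Z_2\|$.

As $q=O(m)$, the ratio $J/(mq)$ is bounded below by a positive constant that does not involve $t$. So Lemma 2 applies to $B_{s-t}$, with noise level $t$, once $t$ is small. The loss of the selected matrix is bounded, so (10) gives (18).

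Now apply Theorems 1 and 2 with tuning constant $t\le\min(\epsilon/2,\epsilon/C_0)$. Use (18) with $(s,s')=(0,t)$ for the upper bound, and with $(s,s')=(-t,0)$ for the lower bound.

Finally, under (8), the ratios $N_\pm/N$ are eventually as close to one as we wish when $\epsilon$ is small. ∎

**Proof of Theorem 4**

On $\mathcal K(\kappa)$, the Kullback–Leibler divergence between $N(0,B)$ and $N(0,B')$ is comparable to $\|B-B'\|_F^2$, and so is $\|B^{-1}-B'^{-1}\|_F^2$.

Assume (9), which then holds for $\mathcal B_\epsilon$ as well. Let $\hat B$ maximize the likelihood of $\lfloor m/2\rfloor$ observations over a $\delta$-net of $\mathcal B_\epsilon$. By (11), each log-likelihood is within $\delta^2mq$ of its mean, except with probability $2e^{-c'\delta^4mq}$. A union bound shows that $\hat B^{-1}$ has loss at most $C\delta^2$ w.h.p. Its loss is bounded and $\delta$ is arbitrary, so $\rho(m/2,\mathcal B_\epsilon)\to0$. Theorem 1 with small $\epsilon$ gives attainability.

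Conversely, let $\mathcal B$ be star-shaped, and suppose that $\mathcal H(\delta)\ge amq$ along a subsequence, with $a>0$. Take a $\delta$-separated subset with at least $e^{amq}$ points, and shrink it by $B\mapsto I+s(B-I)$. With $2m$ observations, the divergences between the shrunken points are at most $Cs^2mq$, which is below $amq/2$ for a small fixed $s$. Fano's inequality and $\ell(B,M)\ge c'\|M-\Omega\|_F^2/q$ give $\rho(2m,\mathcal B)\ge c's^2\delta^2$. By Theorem 3(a), $\mathcal E(c,nq)\to1$ along the subsequence for some $c>2$. ∎

**Proof of Theorem 5**

The groups are independent, so their bounds (15) add. Together with (16), this gives Theorem 1(i) for $\hat z^{(1)}_{ij}-\hat z^{(2)}_{ij}$, with $\hat N$ replaced by $(1/\hat N^{(1)}+1/\hat N^{(2)})^{-1}$. The upper bound follows.

For the lower bound, let $\theta=c\sqrt{\log p/N^*_+}$ and $\theta_g=\theta N^*_+/N^{(g)}_+$. Then
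$$\theta_1+\theta_2=\theta,\qquad\sum_gN^{(g)}_+\theta_g^2=c^2\log p.$$
Take the product of two experiments from the proof of Theorem 2, with a common pair $(u,v)$ and with parameters $\theta_1$ and $-\theta_2$. The log-likelihood ratios add, so Lemmas 7 and 8 apply as before. The last assertion follows by applying the proof of Theorem 3 to each group. ∎

**Proof of Theorem 6**

Apply Theorem 1(i) to all pairs with exponent $2$, and to $\mathcal S$ with exponent $\beta$. Together with Theorem 1(ii), this gives exact recovery. A consistent support estimator would distinguish $P_0$ from the $P_{e_i,e_j}$, contradicting the proof of Theorem 2. For two samples, use the proof of Theorem 5. ∎

**Proof of Proposition 1**

The class is star-shaped, and a dimension count gives $\mathcal H(\delta)=O(qh)$. For the remaining claims we may assume that $h\to\infty$. Partition the time points into consecutive blocks of sizes between $h/2$ and $h+1$.

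Consider symmetric block-diagonal matrices $\Sigma$ with zero diagonal and with entries $\pm1$ elsewhere in each block. They have $s\asymp qh$ free signs. In each block, a fraction tending to one of the patterns has norm at most $C\sqrt h$, so at least $1.98^s$ of the matrices do. Greedy selection gives $e^{c's}$ of these at mutual Hamming distance at least $s/10$. The matrices $I+c'\Sigma/\sqrt h$ then show that $\mathcal H(\delta)\ge c'qh$ for small $\delta$. Theorem 4 gives the first claim.

Let $\gamma=\kappa+\kappa^{-1}-1$. Since $(\kappa I-B)(B-\kappa^{-1}I)\succeq0$, we have $\mathrm{tr}B^2\le\gamma q$. Hence $\ell(B,I/\gamma)\le1-1/\gamma$.

For the reverse bound, let $B$ have independent diagonal blocks with Haar eigenvectors. Give each block eigenvalues of mean one, all but at most one of which equal $\kappa$ or $1/\kappa$. Their mean square tends to $\gamma$. Off-diagonal blocks of $M$ only increase the loss, so it suffices to consider one block.

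Given $m_0=o(h)$ observations, the posterior is invariant under the orthogonal maps that fix them. The Bayes rule is unique, so it equals $aI$ plus a matrix of rank at most $m_0$. By (19) below, its normalized loss is at least $1-2a+\gamma a^2-o(1+a^2)\ge1-1/\gamma-o(1)$. Thus $\rho(xm,\mathcal B)\to1-1/\gamma$ for every fixed $x>0$. ∎

## A.3 Lemmas and Their Proofs

Lemma 1 shows that bounded rules suffice.

**Lemma 1.** *There are $\Lambda=\Lambda(\epsilon,\kappa)\ge1$ and a map $\mathsf T$ from $q\times q$ matrices to symmetric matrices of norm at most $\Lambda$ such that*
$$\ell(B,\mathsf TM)\le\ell(B,M)+\epsilon\{1+\ell(B,M)\}\quad\text{for all }B\in\mathcal K(2\kappa).$$
*For any $\mathcal C\subset\mathcal K(2\kappa)$ and any $m_0$, some symmetric rule of norm at most $\Lambda$, based on $\lfloor m_0\rfloor$ observations, has loss at most $\rho(m_0,\mathcal C)+5\epsilon$ with probability at least $\epsilon/2$ under every $B\in\mathcal C$.*

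Lemma 2 turns occasional success into reliable success, even on perturbed data.

**Lemma 2.** *There is $c_*=c_*(\epsilon,\kappa)>0$ such that the following holds for fixed $t\in(0,1]$ and $\delta>0$, as $\nu\to\infty$. Let $B\in\mathcal K(2\kappa)$. Let $Z_0,Z_1,Z_2$ have independent $N(0,B)$ rows, with $\nu$ rows in each of $Z_1$ and $Z_2$. Suppose that $\tilde Z_0$ is independent of $(Z_1,Z_2)$ and that, w.h.p.,*
$$\sum_i\|\tilde Z_i-Z_i\|_F^2\le tJ,\qquad\|\tilde Z_2\|\le2\|Z_2\|.$$
*Run Steps 2 and 3 with noise level $t$ and a symmetric rule $\mathsf M$ of norm at most $\Lambda$.*

*(i) W.h.p., $|\hat\ell(M)-\ell(B,M)|\le\epsilon$ for every $M$ in the list.*

*(ii) Suppose that $\mathsf M$, applied to $N(0,B_t)$ rows, satisfies $\mathsf P\{\ell(B,\mathsf M)\le\ell_0\}\ge\delta$. Then the selected matrix has loss at most $\ell_0+2\epsilon$ w.h.p.*

Lemma 3 is a moment generating function bound with the sharp variance.

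**Lemma 3.** *Let $H$ be a traceless symmetric $d\times d$ matrix, and let $O$ be Haar. Let $E$ be symmetric, with nonzero eigenvalues $1$ and $-1$, each of multiplicity $h$. Fix $\eta>0$. If $h/d$ and $|\lambda|\|H\|/d$ are at most a constant $c_\eta>0$, then*
$$\log\mathbb E\exp\{\tfrac\lambda2\mathrm{tr}(EO^\top HO)\}\le(1+\eta)\frac{\lambda^2h\|H\|_F^2}{2d^2}.$$

The remaining lemmas use the notation of the proof of Theorem 2. Lemma 4 is the central step: it converts the information $\mathcal I$ into an estimator.

**Lemma 4.** *Fix $t\in(0,\epsilon_0]$, and let $\nu\to\infty$. For any finitely supported priors on $\mathcal K(\kappa)$, there are $d\in[m,m+\nu]$ and a rule $\hat M$, based on $m+\nu$ independent $N(0,B_{-t})$ vectors, such that uniformly in $x$,*
$$\mathbb E(\mathcal I-x)_+\le\mathbb E\{1-\ell(B,\hat M)-x\}_++o(1).$$

**Lemma 5.** *There are finitely supported priors on $\mathcal B$ and $d\in[m,2m]$ such that $\mathbb E\{\mathcal I-N_+/(nq)\}_+\to0$ under $P_0$.*

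In Lemmas 6–8, we assume that $nq\theta^2=O(\log p)$. We write $\bar P_u$ for the average of $P_{u,v}$ over uniform unit vectors $v\perp u$. Lemmas 6 and 8 also cover the product experiment of Theorem 5.

**Lemma 6.** *Uniformly in $\theta$, we have $\chi^2(\bar P_u\|P_0)\to0$.*

**Lemma 7.** *For the prior of Lemma 5 and any fixed $\eta>0$, under $P_{u,v}$,*
$$\log L(u,v)\le(1+\eta)N_+\theta^2/2+O_P(1).$$

**Lemma 8.** *Suppose that $P_{u,v}\{L(u,v)>p^{2-a}\}\to0$ for a fixed $a>0$. Then the total variation distance between $P_0$ and $\binom p2^{-1}\sum_{i<j}P_{e_i,e_j}$ tends to zero.*

**Proof of Lemma 1**

Symmetrizing $M$ does not increase the loss, so let $M$ be symmetric. If $V$ has rank at most $r$, then
$$\|U+V\|_F^2\ge\|U\|_F^2-2\sqrt r\,\|U\|\|V\|_F+\|V\|_F^2\ge\|U\|_F^2-r\|U\|^2.\tag{19}$$
Let $r_j$ count the eigenvalues of $M$ of modulus greater than $2^j$. Since $\sum_{j\ge0}4^jr_j\le2\|M\|_F^2$, for any integer $j_0\geq1$ there is a first $j<j_0$ with $4^jr_j\le2\|M\|_F^2/j_0$. Define $\mathsf TM$ by setting those $r_j$ eigenvalues to zero.

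Apply (19) with $U=B^{1/2}(\mathsf TM)B^{1/2}-I$. It shows that the loss increases by at most $C\|M\|_F^2/(qj_0)$. By (10), a large $j_0$ gives the first claim, with $\Lambda=2^{j_0}$.

For the second claim, take a rule with maximal risk at most $\rho+\epsilon$, where $\rho=\rho(m_0,\mathcal C)\le1$. By Markov's inequality, its loss is at most $\rho+2\epsilon$ with probability at least $\epsilon/2$. Apply $\mathsf T$ to it. ∎

**Proof of Lemma 2**

(i) Condition on the list, which is independent of $(Z_1,Z_2)$. Write $Z_i=W_iB^{1/2}$ and $G=B^{1/2}MB^{1/2}$. By (11), $\mathrm{tr}(W_1GW_1^\top)$ and $\mathrm{tr}(W_2G^2W_2^\top)$ are within $\epsilon\nu q/8$ of their means, except with probability $4e^{-c_\epsilon\nu q}$.

W.h.p., $\|W_i\|^2\le8(\nu+q)$ and $\|W_i\|_F^2\le2\nu q$ for $i=1,2$. Given such a $W_2$, the variable $\|W_1GW_2^\top\|_F^2$ is a quadratic form in $W_1$ with matrix $Q=I_\nu\otimes GW_2^\top W_2G$. Here
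$$\mathrm{tr}Q=\nu\,\mathrm{tr}(W_2G^2W_2^\top),\qquad\|Q\|\le C_\Lambda(\nu+q),\qquad\|Q\|_F^2\le C_\Lambda(\nu+q)\nu^2q.$$
By (11), a deviation of $\epsilon\nu^2q/8$ has probability at most $2e^{-c_\epsilon\nu\min(\nu,q)}$. For small $c_*$, a union bound over the list gives (i), with error $\epsilon/2$, for the unperturbed arrays.

The perturbation changes $\mathrm{tr}(Z_1MZ_1^\top)$ by at most
$$\Lambda(2\sqrt J\|Z_1\|_F+J)\le C_\Lambda\sqrt{c_*}\,\nu q.$$
It changes $\|Z_1MZ_2^\top\|_F$, which is at most $C_\Lambda\nu\sqrt q$, by at most
$$\Lambda\sqrt J(\|Z_1\|+\|\tilde Z_2\|)\le C_\Lambda\sqrt{c_*}\,\nu\sqrt q.$$
Decreasing $c_*$ completes the proof of (i).

(ii) Let $f(y)$ be the probability that $\mathsf M$, applied to a noisy copy of the array $y$, returns a matrix with $\ell(B,\cdot)\le\ell_0$. Then $\mathbb Ef(Z_0)\ge\delta$. If $f\equiv1$, the claim follows from (i). Otherwise $0<f<1$ everywhere.

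Let $\Phi$ be the normal distribution function. The Neyman–Pearson lemma for Gaussian shifts shows that $\Phi^{-1}\circ f$ is $t^{-1/2}$-Lipschitz in Frobenius norm. By the Gaussian Poincaré inequality, $\Phi^{-1}f(Z_0)$ has variance at most $2\kappa/t$. It is at least $\Phi^{-1}(\delta/2)$ with probability at least $\delta/2$, so it is bounded below in probability. Therefore
$$\Phi^{-1}f(\tilde Z_0)\ge-\sqrt J-O_P(1),$$
and $f(\tilde Z_0)\ge e^{-2J/3}$ w.h.p. So, w.h.p., one of the $\lceil e^J\rceil$ trials succeeds, and (i) finishes the proof. ∎

**Proof of Lemma 3**

Let $E_0=\mathrm{diag}(I_h,-I_h)$. Write a standard Gaussian $d\times2h$ matrix as $G=VR$, where $R=(G^\top G)^{1/2}$ is independent of the uniform frame $V$. The trace in the lemma has the law of $\mathrm{tr}(E_0V^\top HV)$.

The self-adjoint map $F\mapsto\mathbb E(RFR)$ commutes with orthogonal conjugation, so it acts as a scalar $a$ on traceless symmetric matrices. Since $\mathbb E\|R-\sqrt d\,I\|^2\le Ch$, we have $a/d=1+O(\sqrt{h/d})$. Jensen's inequality, applied conditionally on $V$, bounds the expectation in the lemma by
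$$\mathbb E\exp\Big\{\frac{\lambda}{2a}\mathrm{tr}(E_0G^\top HG)\Big\}=\prod_i(1-\lambda^2\mu_i^2/a^2)^{-h/2},$$
where the $\mu_i$ are the eigenvalues of $H$. Taking logarithms gives the claim. ∎

**Proof of Lemma 4**

*Choosing the sample size.* Given $B$, let $y_1,y_2,\dots$ be independent $N(0,B)$ vectors. The martingale $\mathbb E(y_1^\top\Omega y_2\mid y_1,\dots,y_j)$ has second moment at most $q$. Let $w=\lfloor\sqrt\nu\rfloor$. The interval $[m,m+\nu]$ contains of order $w$ disjoint windows of length $2w-2$. On one of them, say $[j,d]$, the increment of the martingale has second moment $O(q/w)=o(q)$.

Relabel the $d$ rows of $Y$ as $y_1,\dots,y_{2w}$, followed by a block $F$ of $j-2$ rows. Define the symmetric function
$$s(a,b)=a^\top\,\mathbb E(\Omega\mid y_1=a,\ y_2=b,\ F)\,b.$$
By the choice of the window,
$$\mathbb E\{\Psi_{12}-s(y_1,y_2)\}^2=o(q).\tag{20}$$

*The score is nearly bilinear.* Orthogonal transformations of the first $2w$ rows preserve the joint law of $(B,Y)$, and they leave $F$ and $\mathbb E(\Omega\mid Y)$ unchanged. So (20) also holds for $\Psi_{32}-s(y_3,y_2)$ and for $(\Psi_{12}+\Psi_{32})/\sqrt2-s((y_1+y_3)/\sqrt2,y_2)$. Hence
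$$\mathbb E\Big\{s\Big(\frac{y_1+y_3}{\sqrt2},y_2\Big)-\frac{s(y_1,y_2)+s(y_3,y_2)}{\sqrt2}\Big\}^2=o(q).\tag{21}$$
Given $(B,F,y_2)$, expand $s(\cdot,y_2)=\sum_{r\ge0}s_r$ into Hermite components under $N(0,B)$. The conditional expectation of the square in (21) equals
$$(\sqrt2-1)^2\|s_0\|_2^2+\sum_{r\ge2}(2-2^{(3-r)/2})\|s_r\|_2^2\ \ge\ \frac16\sum_{r\ne1}\|s_r\|_2^2.$$
So $s$ is close to its linear part in the first argument and, by symmetry, to its linear part in the second. Given $(B,F)$, these two projections commute, and their product is the projection onto bilinear forms. There is therefore a matrix $M_B$, depending on $(B,F)$, such that
$$\mathbb E\{s(y_1,y_2)-y_1^\top M_By_2\}^2=o(q).\tag{22}$$

*Recovering the matrix.* Given $B$, let $x_1,x_2$ be independent $N(0,B_{-t})$ vectors, independent of $Y$. Let $\sigma^2=1-e^{-t}$. Integrating over independent standard Gaussian vectors $g_1,g_2$, define
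$$\hat M=\sigma^{-2}\,\mathbb E_g\big\{s(e^{-t/2}x_1+\sigma g_1,\ e^{-t/2}x_2+\sigma g_2)\,g_1g_2^\top\big\}.$$
This uses only the prior and $(F,x_1,x_2)$. By (5), $F$ can be generated from $N(0,B_{-t})$ vectors, so $\hat M$ is a rule of the required kind.

Applied to a bilinear form in place of $s$, the formula returns the matrix of that form. Given $(B,F)$, the two arguments of $s$ are independent $N(0,B)$ vectors. The entries of $g_1g_2^\top$ are orthonormal in $L^2$. Bessel's inequality and (22) therefore give
$$\mathbb E\|\hat M-M_B\|_F^2\le\sigma^{-4}\,o(q).$$
Combining this with (20) and (22), we obtain
$$\mathbb E(\Psi_{12}-y_1^\top\hat My_2)^2=o(q).\tag{23}$$

*Comparing information and loss.* For $l\le w$, put $\xi_l=y_{2l-1}^\top\Omega y_{2l}$ and $\psi_l=\mathbb E(\xi_l\mid Y)=\Psi_{2l-1,2l}$. The rows are exchangeable given $S$, so
$$q\,\mathcal I=\mathbb E\Big[\frac1w\sum_l\{\xi_l^2-(\xi_l-\psi_l)^2\}\Bigm|S\Big].$$
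By (23) and the Cauchy–Schwarz inequality, replacing each $\psi_l$ by $y_{2l-1}^\top\hat My_{2l}$ costs $o(q)$ in $L^1$.

Given $(B,\hat M)$, the new summands are independent. They have mean $q\{1-\ell(B,\hat M)\}$ and standard deviation at most $Cq\{1+\ell(B,\hat M)\}$. By (23), $\mathbb E\ell(B,\hat M)=O(1)$. As $w\to\infty$, it follows that
$$\mathbb E\,\big|\mathcal I-\mathbb E\{1-\ell(B,\hat M)\mid S\}\big|\to0.$$
Jensen's inequality completes the proof. ∎

**Proof of Lemma 5**

Let $\rho_+=\rho((1+\epsilon)m,\mathcal B_{-\epsilon})$, $\nu=\lfloor\epsilon m/3\rfloor$ and $t=\epsilon/2$. Consider symmetric rules $\mathsf M$ of norm at most $\Lambda$ based on $m+\nu$ vectors from $N(0,B_{-t})$. Give them the payoff
$$\{\rho_+-3\epsilon-\ell(B_{-\epsilon},\mathsf M)\}_+\in[0,1].$$
Let $v$ be the supremum over rules of the smallest expected payoff over $B\in\mathcal B$.

Suppose that $v>\delta>0$ along a subsequence. Then some rule has $\ell(B_{-\epsilon},\mathsf M)\le\rho_+-3\epsilon$ with probability at least $\delta$, for every $B\in\mathcal B$. Apply Lemma 2 to $B_{-\epsilon}$, without perturbation. It yields a bounded rule based on $m+3\nu\le(1+\epsilon)m$ vectors from $N(0,B_{-\epsilon})$, with maximal risk at most $\rho_+-\epsilon+o(1)$. This contradicts the definition of $\rho_+$. Hence $v\to0$.

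For fixed dimensions, the expected payoff is uniformly continuous in $B$, uniformly over rules. We may therefore replace $\mathcal B$ by a finite subset while changing $v$ by $o(1)$. On this subset, the payoff vectors of randomized rules form a convex set. The separating hyperplane theorem then gives a prior under which all rules have expected payoff at most $v+o(1)$.

Apply Lemma 4 to this prior, and take $\mathsf M=\mathsf T\hat M$. When $\ell(B,\hat M)\le1$, Lemma 1 and (10) give $\ell(B_{-\epsilon},\mathsf T\hat M)\le\ell(B,\hat M)+C\epsilon$. Since $\rho_+\le1$, for $C_0\ge C+3$ we obtain
$$\mathbb E\{\rho_+-C_0\epsilon-\ell(B,\hat M)\}_+\to0.$$
Now use Lemma 4 with $x=1-\rho_++C_0\epsilon$. ∎

**Proof of Lemma 6**

Revealing $B$ can only increase the divergence. With $B$ known, the appended rows are irrelevant, and the whitened data are $nq$ independent $N(0,A)$ vectors. Put
$$\Gamma_v=A-I=\sinh\theta\,(uv^\top+vu^\top)+(\cosh\theta-1)(uu^\top+vv^\top).$$
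For independent uniform unit vectors $v,v'\perp u$, a Gaussian integral gives
$$1+\chi^2\le\mathbb E\det(I-\Gamma_v\Gamma_{v'})^{-nq/2}=\mathbb E\exp\{nq\theta^2v^\top v'+O(nq\theta^4)\}.$$
By (C2), $nq\theta^4\to0$. Also $\mathbb Ee^{xv^\top v'}\le e^{x^2/(2p-2)}$, and here $x=O(\log p)$. So the right side tends to one. For two groups, the exponents add. ∎

**Proof of Lemma 7**

Replacing $v$ by $-v$ if needed, assume that $\theta>0$. Take $\eta<1$, and put $g=N_+/(nq)$. Let $E=\{I_n\otimes(uv^\top+vu^\top)\}\oplus0$, a traceless $d\times d$ matrix.

For $Y_0\sim P_0$, the volume-preserving flow $Y_t=e^{tE/2}Y_0$ has law $P_t$, the alternative with parameter $t$. If $f_0$ is the density of $P_0$, then the log-likelihood ratio at $Y_t$ is $h_t=\log f_0(Y_0)-\log f_0(Y_t)$. Since $\nabla\log f_0(Y)=-Y\,\mathbb E(\Omega\mid Y)$, we have
$$\partial_th_t=\zeta(Y_t),\qquad\zeta=\tfrac12\mathrm{tr}(E\Psi^0).$$

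*The conditional cumulant function.* Put $\varphi_\lambda(S)=\log\mathbb E_0(e^{\lambda\zeta}\mid S)$, and let $\mathcal D=\{2\theta\|\Psi^0\|/d>c_\eta\}$. Off $\mathcal D$, use Lemma 3 with $h=n$, together with (17). On $\mathcal D$, use Hoeffding's lemma and $|\zeta|\le n\|\Psi^0\|$. For $0\le\lambda\le2\theta$, this gives
$$\varphi_\lambda\le\tfrac12\lambda^2nq\{(1+2\eta)g+V\},\qquad V=3(\mathcal I-g)_++nq^{-1}\|\Psi^0\|^21_{\mathcal D}.$$

Under $P_0$, we have $\Psi=\mathbb E(WW^\top\mid Y)$ with $W$ standard Gaussian. Hence $\mathbb E_0\mathcal I^2\le9$, and $\|\Psi^0\|$ has $L^j$ norm at most $C_j(\sqrt{dq}+d)$. By (C2), $\theta\|\Psi^0\|/d$ then has $L^j$ norm $O(\sqrt{\log p/\max(n,p)})$ for every $j$. So $P_0(\mathcal D)$ decays faster than any power of $d$, whereas $nq^{-1}\|\Psi^0\|^2$ has $L^j$ norm $O(d^3)$. With Lemma 5, this yields $\mathbb E_0V\to0$ and $\mathbb E_0V^2=O(1)$.

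The variable $V$ is a function of $S$, whose law under $P_t$ does not depend on $v$. Lemma 6 and the Cauchy–Schwarz inequality therefore give $\sup_{t\le\theta}\mathbb E_tV\to0$.

*An entropy inequality.* Fix $\delta>0$ and an event $\mathcal A$, determined by $Y_0$, of probability at least $\delta$. Let $Q_t$ be the law of $Y_t$ given $\mathcal A$, so that $Q_t\le P_t/\delta$. Put
$$k(t)=\mathrm{KL}(Q_t\|P_0)=-\log\mathsf P(\mathcal A)+\mathbb E(h_t\mid\mathcal A).$$
Then $k'(t)=\mathbb E_{Q_t}\zeta$. Since $\mathbb E_0e^{\lambda\zeta-\varphi_\lambda}=1$, the variational formula for relative entropy gives, eventually,
$$\lambda k'(t)\le k(t)+\mathbb E_{Q_t}\varphi_\lambda\le k(t)+(1+3\eta)N_+\lambda^2/2.$$
With $\lambda=t+\eta\theta$, this says that $k(t)/(t+\eta\theta)$ has derivative at most $(1+3\eta)N_+/2$. Integrating over $[0,\theta]$ gives
$$\mathbb E(h_\theta\mid\mathcal A)\le k(\theta)\le(1+1/\eta)\log(1/\delta)+(1+\eta)(1+3\eta)N_+\theta^2/2.$$
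The event that $h_\theta$ exceeds the right side must therefore have probability below $\delta$. As $\delta$ and $\eta$ are arbitrary, the lemma follows. ∎

**Proof of Lemma 8**

Theorem 5.2 of Klartag and Regev (2011) states the following. Let $(x,y)$ be a uniformly random orthonormal pair in $\mathbb R^r$. Let $f,g\ge0$ be bounded measurable functions on the sphere with mean one, and put $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $s\le c'r$, then $|\mathbb Ef(x)g(y)-1|\le Cs/r$, with universal constants.

It follows that for $p-2\le r\le p$ and any measurable $f,g$ with values in $[0,p^2]$,
$$\mathbb Ef(x)g(y)\le(1+o(1))\,\mathbb Ef\,\mathbb Eg+1/p.\tag{24}$$
Indeed, (24) is trivial if either mean is below $p^{-3}$, and otherwise $s=O(\log^2p)$ after normalization.

Let $l(u)=d\bar P_u/dP_0$, and define
$$F(u,v)=L(u,v)\,1\{L(u,v)\le p^{2-a},\ l(u)\le2,\ l(v)\le2\}.$$
By rotation invariance, $P_{u,v}\{l(u)>2\}=\bar P_u\{l(u)>2\}$, which tends to zero by Lemma 6. So $\mathbb E_0F(u,v)\to1$.

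Let $\bar F$ be the average of $F(e_i,e_j)$ over $i<j$. In computing $\mathbb E_0\bar F^2$, invariance lets us replace the coordinate vectors by a Haar basis independent of the data. There are three kinds of terms.

1. *Identical pairs* contribute $O(p^{-2}p^{2-a})=o(1)$.

2. *Pairs with one common index* have total weight $O(1/p)$. Condition on the data and on the common vector $u$, and apply (24) in $u^\perp$. Since $\mathbb E_vF(u,v)\le2$, each term is at most $4+o(1)$.

3. *Disjoint pairs* give $F(u,v)F(u',v')$ for a uniform orthonormal four-tuple. Condition on the data, and remove the four constraints between the two pairs one at a time by (24). First remove $v\perp v'$ given $(u,u')$, then $v\perp u'$ given $u$, then $u\perp v'$ given $u'$, and finally $u\perp u'$. This bounds the conditional mean by $(1+o(1))\{\mathbb E_ul(u)\}^2+o(1)$. By Jensen's inequality and Lemma 6, its $P_0$-expectation is at most $1+o(1)$.

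Hence $\mathbb E_0(\bar F-1)^2\to0$. The likelihood ratio $\bar L$ of the mixture is at least $\bar F$. The total variation distance is therefore $\mathbb E_0(1-\bar L)_+\le\mathbb E_0|1-\bar F|\to0$. ∎
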